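# On the Shape of Maximum Likelihood Decision Criteria beyond Binary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two memoryless channels are $n$-equivalent if they have the same maximum likelihood decoder on every code of length $n$. The equivalence classes are called decision criteria, and the open ones are called stable. For binary asymmetric channels, Qureshi, Costa, Rodrigues and Firer showed that the stable criteria are connected bands between explicit curves. We determine how far this simple shape persists among channels with positive transition probabilities. With two inputs, every criterion is contractible. With three inputs and any $n\ge2$, every finite simplicial complex is homotopy equivalent to a stable criterion, for a suitable output alphabet. With two outputs and unboundedly many inputs, recognizing maximum likelihood rules is complete for the existential theory of the reals, for each fixed $n\ge2$. With two outputs, $a\ge6$ inputs and $n\ge2$, some stable criterion contains no ball of radius $(2/3)^{n^{a-6}}$. We also prove those authors' conjecture on the largest binary criterion.

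## I. Introduction

A discrete memoryless channel with input alphabet $\mathcal X$ and output alphabet $\mathcal Y$ is given by the probabilities $W(y|x)$ of receiving $y$ when $x$ is sent. Throughout, both alphabets have at least two letters and all these probabilities are positive. Following [1], two channels are *$n$-equivalent* if, for every code in $\mathcal X^n$ and every received word, they have the same set of most likely codewords. An equivalence class is a *decision criterion of order $n$*. It is *stable* if it is open.

The criteria are known explicitly in two cases. For binary asymmetric channels (BACs), Qureshi, Costa, Rodrigues and Firer [1] proved that they are level curves of one function and the connected bands between those curves. They used this description to compute how much measurement error can be tolerated without changing the decoder. For $n=1$ and arbitrary alphabets, D'Oliveira and Firer [2] identified the criteria with the convex cells of a product of braid arrangements. Hyperplane arrangements also govern the inference functions counted by Elizalde and Woods [3], whose analysis does not require probabilities to sum to one.

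We show that, outside a narrow range, this requirement makes the criteria arbitrarily complicated.

1. *Shape.* All criteria are contractible if $|\mathcal X|=2$ or $n=1$ (Proposition 1). Both thresholds are sharp: for three inputs and every $n\ge2$, stable criteria realize the homotopy type of every finite simplicial complex (Theorem 1). The output alphabet depends on the complex and on $n$.
2. *Description.* Every nonempty set defined by finitely many strict integer polynomial inequalities is a retract of a stable criterion with two outputs (Theorem 2). Here one input alphabet serves for all $n\ge2$. Deciding whether a given ranking of words comes from a channel is $\exists\mathbb R$-complete, already for $n=2$ (Corollary 1).
3. *Precision.* With two outputs, $a\ge6$ inputs and $n\ge2$, specifying any channel in a given stable criterion may require $\Omega(n^{a-6})$ bits, while $n^{O(a)}$ bits always suffice (Theorem 3).

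These results concern exact equality of decoders. They do not measure the error probability lost through a mismatch.

Theorem 2 is modelled on the universality theorem of Mnëv [4] and its proof by Shor [5] (see also [6]). From there we take the ideas of replacing equations by one-sided inequalities and of fixing unwanted signs with generic auxiliary quantities. Scaling a problem into a tiny range is used, for instance, in [7]. The repeated powering in Theorem 3 follows [8], and the way Lemma 3 hides a computation from a few probes was suggested by private circuits [9]. Satisfiability of formulas comparing products of probabilities is known to be $\exists\mathbb R$-complete [10]. Such a formula may contain equations and may leave comparisons unspecified. A stable criterion allows neither, and this is the main difficulty below.

Section II expresses $n$-equivalence through linear forms and treats the contractible cases. Sections III and IV give the constructions with three inputs and with two outputs. Section V discusses equal alphabets and the sizes of criteria.

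## II. $n$-equivalence and additive metrics

A *metric* is a real array $\theta(y|x)$, taken modulo the addition of functions of $y$. The metric of a channel is $\theta_W=\ln W$. A metric is *realizable* if it is the metric of some channel.

**Definition 1.** A *comparison* of order $n$ is a nonzero linear form
$$\ell(\theta)=\sum_{i=1}^n\big(\theta(y_i|x_i)-\theta(y_i|x_i')\big).$$
A *cell* is a maximal set of metrics on which each comparison has a constant sign in $\{-,0,+\}$. A *chamber* is a cell on which no comparison vanishes. For a cell $K$ we put $\mathscr A(K)=\{W:\theta_W\in K\}$.

Cells are convex cones, and comparisons of order less than $n$ are also comparisons of order $n$. Testing codes with two words, as in [1, Proposition 1], shows that the criteria are the nonempty sets $\mathscr A(K)$.

The $W(y|x)$ are pairwise nonproportional polynomials of degree one on the space of channels, so no comparison vanishes on an open set of channels. Hence a criterion $\mathscr A(K)$ is stable exactly when $K$ is a chamber.

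**Remark 1.** For $n\ge2$, allowing zero probabilities would not enlarge a stable criterion. Indeed, if $W(y|x)=0$, the words $xx\cdots x$ and $xx'\cdots x'$ tie when $y\cdots y$ is received.

The next two statements are proved in the Appendix. The first is standard.

**Lemma 1.**

(i) *Let $B$ be a metric space and let $E\subseteq B\times\mathbb R^k$. If the projection $E\to B$ has convex fibres and a continuous section near each point of $B$, then it has a global section and is a homotopy equivalence.*

(ii) *Let $O\subseteq\mathbb R^k$ be open and let $x_0\notin O$. Suppose $x_0+s(x-x_0)\in O$ whenever $x\in O$ and $0<s\le1$. Then $O$ is homotopy equivalent to the cone $\{t(x-x_0):x\in O,\ t>0\}$.*

**Proposition 1.** *If $|\mathcal X|=2$ or $n=1$, every criterion is contractible. In these cases, linear programming decides whether prescribed signs of the comparisons come from a channel.*

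## III. The decision criteria for three inputs

Let $\mathcal X=\{0,1,2\}$. We single out outputs $0,1,\dots,m$ and describe the metric at them by coordinates $z=(\alpha_0,\beta_0,\dots,\alpha_m,\beta_m)$, where
$$\theta(0|\cdot)=(\alpha_0,0,-\beta_0),\qquad \theta(i|\cdot)=(-\alpha_i,0,\beta_i)\quad(1\le i\le m).$$
Put $D_i=\alpha_i\beta_0-\alpha_0\beta_i$. An output $y$ is a *valley* if $\theta(y|1)<\min\{\theta(y|0),\theta(y|2)\}$.

**Lemma 2.** *Let $K$ be a chamber on which all coordinates of $z$ are positive. Suppose there is at least one further output, and that all further outputs are valleys. Then $\mathscr A(K)$ is homotopy equivalent to*
$$U=\{\theta\in K: D_i(\theta)>0\text{ for some }i\}.$$

*Proof.* Normalize $\theta(y|1)=0$ and put $v_y=(e^{\theta(y|0)}-1,\ e^{\theta(y|2)}-1)$. Through $c_y=W(y|1)$, the channels with metric $\theta$ correspond to the positive probability vectors $c$ with $\sum_y c_yv_y=0$.

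The vector $v_0$ lies in the open fourth quadrant, $v_1,\dots,v_m$ lie in the second, and the valley vectors lie in the first. The functional
$$\lambda(t_1,t_2)=(1-e^{-\beta_0})t_1+(e^{\alpha_0}-1)t_2$$
vanishes at $v_0$ and is positive at the valley vectors. So realizability requires $\lambda(v_i)<0$ for some $1\le i\le m$, that is,
$$\frac{(1-e^{-\alpha_i})(1-e^{-\beta_0})}{(e^{\alpha_0}-1)(e^{\beta_i}-1)}>1.\tag{1}$$
Conversely, if (1) holds, the cone spanned by $v_0$ and $v_i$ contains the third quadrant. Together with a valley vector, they positively span the plane. Then $-\sum_yv_y$ is a nonnegative combination of the $v_y$, which gives a positive solution $c$.

Thus the realizable metrics in $K$ form the open set $K'$ on which (1) holds for some $i$. The map $\mathscr A(K)\to K'$ has convex fibres. It has local sections because the $v_y$ span the plane. By Lemma 1(i), it is a homotopy equivalence.

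When $\theta$ is replaced by $s\theta$, the left side of (1) is strictly decreasing in $s>0$, and it tends to $\alpha_i\beta_0/(\alpha_0\beta_i)$ as $s\to0$. So Lemma 1(ii) applies to $K'$ with $x_0=0$, and the resulting cone is $U$. ∎

The same computation shows that connectedness already fails for ternary channels.

**Example 1.** Let $n\ge3$ and $m=2$, with no further outputs. Start from
$$(\alpha_1,\beta_1)=(\sqrt2,1),\qquad(\alpha_2,\beta_2)=(\sqrt6,\sqrt3),\qquad(\alpha_0,\beta_0)=(\sqrt2+\sqrt6,\,1+\sqrt3).$$
Every comparison vanishing here is a combination of the comparisons $\alpha_0-\alpha_1-\alpha_2$ and $\beta_1+\beta_2-\beta_0$. Add $\pm\varepsilon,\mp\varepsilon,\varepsilon^2,-\varepsilon^3$ to $\alpha_1,\alpha_2,\alpha_0,\beta_0$, respectively. For small $\varepsilon>0$, the two resulting metrics lie in one chamber $K$. Both comparisons are positive on $K$, so $D_1+D_2<0$ there.

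A realizable metric in $K$ has $\lambda(v_i)\le0$ for some $i\in\{1,2\}$, and hence $D_i>0$. Thus $\mathscr A(K)$ is the disjoint union of the open sets $\{D_1>0\}$ and $\{D_2>0\}$.

Both sets are nonempty. After either perturbed metric is scaled by a small positive factor, $\lambda(v_1)$ and $\lambda(v_2)$ have opposite signs. A positive combination of $v_1$ and $v_2$ then equals $-v_0$. So $\mathscr A(K)$ is a disconnected stable criterion with three inputs and three outputs.

To obtain arbitrary shapes we need to impose long linear inequalities on $z$ by means of short comparisons. This must be done without imposing unwanted inequalities at the same time.

**Lemma 3.** *Let $n\ge2$, and let $z^0$ satisfy no nontrivial integer linear relation with coefficients of absolute value at most $n^2+n$. Let $\phi_1,\dots,\phi_J$, with $J\ge1$, be integer linear forms vanishing at $z^0$. Let $H$ be a finite nonempty set of vectors at which all $\phi_j$ are positive. Then one can add a nonempty set of outputs and find a chamber $K$ such that:*

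(i) *on $K$, the new outputs are valleys and all $\phi_j(z)$ are positive;*

(ii) *the closure of $K$ contains a metric $\theta^0$ with $z=z^0$;*

(iii) *for each $\eta\in H$, some metric in $K$ has $z=z^0+\varepsilon\eta$ with $\varepsilon>0$.*

*Proof.* Replace the $\phi_j$ by positive integer multiples so that $\phi_j(\eta)>(n+1)\phi_{j+1}(\eta)$ for all $j<J$ and $\eta\in H$. We may also assume that each $\phi_j$ is a sum $w_1+\dots+w_T$ of $T=T_j>n$ terms, each being plus or minus a coordinate of $z$.

*The new outputs.* For each $j$ build a graph $\Gamma_j$ from $T$ disjoint cycles, the $i$-th having vertices $(i,1),\dots,(i,T)$. Join $(i,i')$ to $(i',i)$ for $i\ne i'$, and attach to $(i,i)$ a pendant edge with no other endpoint. The graph is connected, and every vertex meets three edges.

Make each vertex $y$ a new output, and assign to its three edges the gaps
$$\theta(y|1)-\theta(y|0),\qquad\theta(y|2)-\theta(y|1),\qquad\theta(y|0)-\theta(y|2).$$
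For an ordinary edge $e$, let $\sigma_e$ be the sum of its two gaps. For the pendant edge at $(i,i)$, let $\sigma_e$ be its gap plus $w_i$. Each $\sigma_e$ is a comparison of order 2, and
$$\sum_{e\in\Gamma_j}\sigma_e=\phi_j(z).\tag{2}$$

A combination $\sum c_e\sigma_e$ is independent of the metric at a vertex exactly when the three coefficients at that vertex are equal. By connectedness, the identities (2) generate all linear relations among $z$ and the $\sigma_e$. Hence any values of $z$ and the $\sigma_e$ satisfying (2) are attained by a metric.

In particular, the affine space $\Lambda=\{z=z^0,\ \text{all }\sigma_e=0\}$ is nonempty. Choose $\theta^0\in\Lambda$ at which only the comparisons vanishing on all of $\Lambda$ vanish.

*The comparisons vanishing at $\theta^0$.* Such a comparison can be written
$$\ell=\psi(z)+\sum_ec_e\sigma_e,\qquad\psi(z^0)=0,$$
with $\psi$ linear. Let $n_y$ be the number of terms of $\ell$ at the vertex $y$, so that $\sum n_y\le n$. The three coefficients at $y$ differ by integers of absolute value at most $n_y$.

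Call a cycle untouched if $n_y=0$ at all its vertices. Each $\Gamma_j$ has an untouched cycle, since $T>n$. All edges meeting such a cycle have the same coefficient. Any two cycles of $\Gamma_j$ are joined by an edge, so this coefficient is the same for all its untouched cycles. Using (2), we make it zero.

Following a simple path from an untouched cycle now shows that every $c_e$ is an integer with $|c_e|\le n$. Moreover, at most $n$ pendant edges in total have $c_e\ne0$. So $\psi$ has integer coefficients of absolute value at most $n+n^2$, which forces $\psi=0$. Thus
$$\ell=\sum_ec_e\sigma_e,\qquad c_e\in\mathbb Z,\quad|c_e|\le n.\tag{3}$$

*The chamber.* Number all edges $e_1,e_2,\dots$ so that $e_j\in\Gamma_j$ for $j\le J$. For $\eta\in H$, choose a metric $\xi_\eta$ with $z=\eta$ and $\sigma_{e_\nu}=\delta^\nu$ for $\nu>J$. By (2), $\sigma_{e_j}(\xi_\eta)=\phi_j(\eta)+O(\delta)$ for $j\le J$.

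For small $\delta>0$, each $\sigma_{e_\nu}(\xi_\eta)$ is therefore positive and more than $n+1$ times the next. So the sign of (3) at $\xi_\eta$ is that of its first nonzero coefficient, whatever $\eta$ is. All other comparisons have constant sign near $\theta^0$.

For small $\varepsilon>0$, the metrics $\theta^0+\varepsilon\xi_\eta$ thus lie in one chamber $K$, which satisfies (ii) and (iii). All $\sigma_e$ are positive on $K$, and hence so are all $\phi_j$. Finally, permuting the three entries of the metric at a single output permutes the comparisons. We use this freedom to make each new output a valley. ∎

We can now prove the main result.

**Theorem 1.** *For every $n\ge2$ and every nonempty finite simplicial complex $\Delta$, there is a stable decision criterion of order $n$, with three inputs and finitely many outputs, that is homotopy equivalent to $\Delta$.*

*Proof.* Let $1,\dots,m$ be the vertices of $\Delta$, and let $R=n^2+n+1$. Define $z^0$ by $\beta_i=R^{2i}$ and $\alpha_i=R^{2i+1}$ for $0\le i\le m$. Its coordinates are distinct powers of $R$, so it satisfies the hypothesis of Lemma 3. The forms
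$$f=\alpha_0-R\beta_0,\qquad g_i=\beta_i-R^{2i}\beta_0,\qquad h_i=\alpha_i-R\beta_i-R^{2i}f\qquad(1\le i\le m)$$
are linearly independent and vanish at $z^0$. They satisfy
$$D_i=h_i\beta_0-fg_i.\tag{4}$$

Take as the $\phi_j$ the forms $f,g_1,\dots,g_m$, together with $-\sum_{i\in I}h_i$ for every nonempty vertex set $I$ that is not a face. For each face $I$, put into $H$ a vector at which $f$ and all $g_i$ equal 1, while $h_i=1$ for $i\in I$ and $h_i=-m$ otherwise. Every nonface has a vertex outside $I$, so all $\phi_j$ are positive at this vector.

Let $K$ and $\theta^0$ be given by Lemma 3. The coordinates of $z$ are comparisons and are positive at $\theta^0$, so they are positive on $K$. By Lemma 2, it suffices to show that $U$ is homotopy equivalent to $\Delta$.

Consider the open convex cone $\widehat K=\{t(\theta-\theta^0):\theta\in K,\ t>0\}$, on which all $\phi_j$ are positive. Suppose $\theta^0+s\xi\in K$ with $s>0$. By (4), $D_i$ is positive at this point exactly when
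$$h_i(\xi)>f(\xi)g_i(\xi)\,\frac{s}{1+s\beta_0(\xi)}.$$
The right side increases with $s$ and tends to $0$ as $s\to0$. By Lemma 1(ii) with $x_0=\theta^0$, the set $U$ is homotopy equivalent to the union of the open convex sets
$$\widehat K_i=\{\xi\in\widehat K:h_i(\xi)>0\}.$$

If $I$ is a face, $\bigcap_{i\in I}\widehat K_i$ is nonempty by Lemma 3(iii). If $I$ is not a face, the intersection is empty, because $\sum_{i\in I}h_i<0$ on $\widehat K$. So the nerve of this cover is $\Delta$. A finite union of open convex sets is homotopy equivalent to its nerve [11, Corollary 4G.3], which completes the proof. ∎

In particular, every finitely presented group is the fundamental group of a stable criterion of order 2 with three inputs.

## IV. The decision criteria for two outputs

Let $\mathcal Y=\{0,1\}$. We use the same letter for an input $x$ and for the probability $W(1|x)$. Comparisons are then integer linear forms in the symbols $\ln x$ and $\ln(1-x)$.

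Fix nonzero polynomials $F_1,\dots,F_J\in\mathbb Z[z_1,\dots,z_k]$, with $J\ge1$, and let
$$S=\{z\in\mathbb R^k:F_1(z)>0,\dots,F_J(z)>0\}.$$
We build an input alphabet from three kinds of pieces.

*Data.* For $0\le i\le k+J$, take inputs $A_i,B_i,C_i$ and put $\zeta_i=A_i+B_i-2C_i$. Choose an even $d$ with $d-2>\max_j\deg F_j$, and let
$$G_j=\zeta_{k+j}^2\,\zeta_0^{d-2}F_j(\zeta_1/\zeta_0,\dots,\zeta_k/\zeta_0).$$
This is a homogeneous integer polynomial of degree $d$ in the data, and it vanishes when all data equal 1. Hence
$$G_j=(M_1+\dots+M_T)-(M_1'+\dots+M_T')$$
for monic monomials of degree $d$, with repetitions allowed. Take five more inputs $u,w,h_1,h_2,h_3$, and put $H_i=h_i^d$ and $\kappa=(1-u)/(uw^{d-1})$.

*Gates.* Let $r,s$ be inputs and let $M=x_1\cdots x_d$ be a monomial. A gate $(r,s,M)$ has its own inputs $c,b_1,\dots,b_{d-1}$. With $b_0=r$, its ratios are
$$\frac{cr}{us},\qquad\frac{b_{i-1}w}{b_ix_i}\quad(1\le i<d),\qquad\frac{(1-c)b_{d-1}}{(1-u)x_d}.$$
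Their logarithms are comparisons of order 2. Let $\tau$ be the first ratio and $\tau'$ the product of the others. The identity $r=cr+(1-c)r$ gives
$$r=u(\tau s+\tau'\kappa M).\tag{5}$$

*Cycles.* For each $j$, let $(P_t,Q_t)$, for $1\le t\le L=2T+2$, be the list
$$(M_1,H_1),\dots,(M_T,H_1),\ (H_2,H_3),\ (H_1,M_1'),\dots,(H_1,M_T'),\ (H_3,H_2).$$
Then $\sum_t(P_t-Q_t)=G_j$. The $j$-th cycle has its own inputs $s_0,\dots,s_{L-1},r_1,\dots,r_L$, and we set $s_L=s_0$. For each $t$ it has an *upper gate* $(r_t,s_{t-1},P_t)$ and a *lower gate* $(r_t,s_t,Q_t)$.

The *slacks* are the logarithms of the ratios of the lower gates and minus the logarithms of the ratios of the upper gates. Number them $\sigma_1,\dots,\sigma_N$ so that, for $j\le J$, $\sigma_j$ is the first slack of the last lower gate of cycle $j$.

**Lemma 4.** *If all slacks are positive at a channel, then $\zeta_0\ne0$ and $(\zeta_1/\zeta_0,\dots,\zeta_k/\zeta_0)\in S$.*

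*Proof.* By (5), $s_t+\kappa Q_t<r_t/u<s_{t-1}+\kappa P_t$. Summing around cycle $j$ gives $G_j>0$. The claim follows because $\zeta_0$ divides $G_j$ and $d$ is even. ∎

Call the following inputs *free*: the data, $u,w,h_1,h_2,h_3$, and the $s_0$ of each cycle. Prescribe the free inputs near $1/2$ and $\sigma_{J+1},\dots,\sigma_N$ near $0$. The other inputs are then determined analytically, gate by gate. In an upper gate, (5) gives $r_t$, and the ratios give $c$ and the $b_i$. In a lower gate, the ratios give the $b_i$, then $c$, and then $s_t$ if $t<L$. All inputs stay near $1/2$, so the result is a channel.

When the prescribed slacks are zero, we obtain
$$s_t=s_0+\kappa\Pi_{2t}\quad(t<L),\qquad r_t=u(s_0+\kappa\Pi_{2t-1}),\qquad\sigma_j=\ln(1+\kappa G_j/s_0),\tag{6}$$
where $\Pi_\nu$ is the sum of the first $\nu$ terms of $P_1-Q_1+P_2-Q_2+\cdots$. Let $V$ be the family of these channels that also satisfy $C_i=(A_i+B_i)/2$ for all $i$. It is parametrized by the remaining free inputs, and all slacks vanish on it.

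**Lemma 5.** *The slacks are linearly independent forms. Every linear form in the symbols $\ln x,\ln(1-x)$ that vanishes on $V$ is a linear combination of them.*

*Proof.* The $d+1$ symbols $\ln c,\ln b_1,\dots,\ln b_{d-1},\ln(1-c)$ of a gate occur only in the $d+1$ slacks of that gate, with a nonsingular triangular matrix. This proves independence. It also lets us remove these symbols from a given form by subtracting multiples of slacks. We show that the remainder is zero if it vanishes on $V$.

In one cycle, the remaining symbols are the logarithms of $s_t$, $1-s_t$, $r_t$, $1-r_t$ and $1-b_i$. On $V$ we have $b_i=r_t/\mu$, where $\mu=x_1\cdots x_i/w^i$. By (6), each of these quantities has degree one in $s_0$, with root $\gamma-\kappa\Pi_\nu$. Here:

- $\gamma=0$ for $s_t$ and $r_t$;
- $\gamma=1$ for $1-s_t$;
- $\gamma=1/u$ for $1-r_t$;
- $\gamma=\mu/u$ for $1-b_i$.

We claim that these roots are distinct rational functions of the other parameters. Equality of two roots means
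$$\gamma-\gamma'=(1/u-1)(\Pi_\nu-\Pi_{\nu'})/w^{d-1}.$$
Comparing the terms free of $u$ shows that $(\Pi_\nu-\Pi_{\nu'})/w^{d-1}$ is constant. The numerator does not involve $w$, so $\Pi_\nu=\Pi_{\nu'}$ and $\gamma=\gamma'$.

In this polynomial identity set all data equal to 1, which respects $C_i=(A_i+B_i)/2$. Record the coefficients of $1,H_1,H_2,H_3$ in $\Pi_0,\dots,\Pi_{2L-1}$. They move monotonically from $(0,0,0,0)$ to $(T,-T,0,0)$ and then visit $(T,-T,1,0)$. Next they move monotonically from $(T,-T,1,-1)$ to $(0,0,1,-1)$, and they end at $(0,0,1,0)$. No point is repeated, so $\nu=\nu'$.

For a fixed $\nu$, the listed values of $\gamma$ are distinct. Indeed, the power of $w$ determines $i$, and one of $P_t,Q_t$ is a power of some $h_l$ that does not occur in the other. This proves the claim.

Differentiating the remainder with respect to $s_0$ gives a sum of simple fractions with distinct poles. So all coefficients belonging to this cycle vanish, and the same holds for every cycle.

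Only $\ln x$ and $\ln(1-x)$ for $x\in\{A_i,B_i,(A_i+B_i)/2,u,w,h_1,h_2,h_3\}$ are left. These are logarithms of pairwise nonproportional polynomials of degree one, so they are linearly independent. ∎

Lemma 5 puts no bound on the coefficients of the form. This is why one alphabet serves for all block lengths.

**Theorem 2.** *Let $S$ be defined by finitely many strict integer polynomial inequalities, as above. There is a finite input alphabet such that, with two outputs and for every $n\ge2$, some chamber $K$ of order $n$ admits continuous maps*
$$S\xrightarrow{\ \iota\ }\mathscr A(K)\xrightarrow{\ \rho\ }S,\qquad\rho\circ\iota=\mathrm{id}_S.$$
*Thus $\mathscr A(K)$ is empty if $S$ is empty. Otherwise it is a stable criterion that retracts onto a copy of $S$.*

*Proof.* Choose $W^0\in V$ at which a comparison of order $n$ vanishes only if it vanishes on all of $V$. Assign a sign to each comparison $\ell$ as follows. If $\ell$ is nonzero at $W^0$, use its sign there. Otherwise write $\ell=\sum c_\nu\sigma_\nu$ by Lemma 5, and use the sign of the first nonzero $c_\nu$.

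Since the slacks are independent, these signs are attained by metrics near $\theta_{W^0}$ with $\sigma_\nu=\varepsilon^\nu$. So they define a chamber $K$. All slacks are positive on $K$, and Lemma 4 lets us define $\rho=(\zeta_1/\zeta_0,\dots,\zeta_k/\zeta_0)$.

Given $z\in S$ and a small $\varepsilon>0$, define a channel $W_{z,\varepsilon}$ as follows. Keep the free inputs of $W^0$, except that the $C_i$ are moved so that
$$\zeta_0=\varepsilon,\qquad\zeta_i=\varepsilon z_i\quad(1\le i\le k),\qquad\zeta_{k+j}=\varepsilon^j\quad(1\le j\le J).$$
Prescribe $\sigma_\nu=\varepsilon^{d-2+2\nu}$ for $\nu>J$. Then $G_j=\varepsilon^{d-2+2j}F_j(z)$. By (6) and analytic dependence on the prescribed slacks,
$$\sigma_j=\ln(1+\kappa G_j/s_0)+O(\varepsilon^{d+2J})=\varepsilon^{d-2+2j}\big(\kappa F_j(z)/s_0+o(1)\big)\qquad(j\le J).$$

As $\varepsilon\to0$, we therefore have $W_{z,\varepsilon}\to W^0$, all slacks are eventually positive, and $\sigma_{\nu+1}/\sigma_\nu\to0$. These statements hold locally uniformly in $z$. Hence $W_{z,\varepsilon}\in\mathscr A(K)$ for all $\varepsilon$ below a locally uniform positive bound.

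A partition of unity gives a continuous function $\varepsilon(z)>0$ small enough at every $z$. Put $\iota(z)=W_{z,\varepsilon(z)}$. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities over the reals. It contains NP.

**Corollary 1.** *Fix $n\ge2$. An instance consists of an alphabet $\mathcal X$ and, for each word in $\{0,1\}^n$, a ranking of $\mathcal X^n$ with ties allowed. Deciding whether these are the likelihood rankings of some channel is $\exists\mathbb R$-complete. It remains hard when the rankings are known to define a chamber.*

*Proof.* Membership is immediate. For hardness we use the theorem of Mnëv and Shor [4]–[6]: it is $\exists\mathbb R$-complete to decide whether points can be placed in the plane with a prescribed nonzero orientation for every triple. This asks whether $S\ne\emptyset$, where each $F_j$ is plus or minus an orientation determinant. By Theorem 2, it remains to compute the signs defining $K$ in polynomial time.

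Here $d=6$ and every cycle has bounded size. So the alphabet has polynomial size, and the parameters of $V$ may range over an interval around $1/2$ that does not depend on the instance. There are polynomially many comparisons. On $V$, the vanishing of each is a polynomial equation of bounded degree in boundedly many parameters.

Choose the parameters one at a time from an evenly spaced rational grid with more points than the sum of these degrees. At each step some choice keeps all nonzero polynomials nonzero. This gives $W^0$, and the signs follow by rational arithmetic and linear algebra. ∎

## V. Further remarks

### A. Channels with equal alphabets

The equivalence relation in [1] is stated for $\mathcal X=\mathcal Y$. The completeness in Corollary 1 carries over to that setting, without the restriction to chambers. It suffices to add outputs at which all inputs tie, since these can be deleted again by renormalizing. Theorem 1 carries over in the following weaker form.

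**Corollary 2.** *For $n\ge2$ and every nonempty finite simplicial complex $\Delta$, some stable criterion $\mathscr A'$ of order $n$ with $|\mathcal X|=|\mathcal Y|$ admits maps $\Delta\to\mathscr A'\to\Delta$ whose composition is homotopic to the identity.*

*Proof.* Take $K$ from Theorem 1 and $K'$ from the proof of Lemma 2. Let $\gamma:\Delta\to K'$ be a homotopy equivalence. For $0<s\le1$, the map $s\gamma$ is also one, and it lifts to $\mathscr A(K)$. Along this lift,
$$\delta_y:=W(y|2)/W(y|1)-1=s\big(\gamma(y|2)-\gamma(y|1)\big)+O(s^2).$$
Fix $s$ small. By compactness, $\sum k_y\delta_y$ has a constant nonzero sign along the lift for each nonzero integer vector with $\sum|k_y|\le n$. Indeed, its leading term is $s$ times a comparison evaluated at $\gamma$.

For $1\le j\le|\mathcal Y|-3$, add an input with probabilities $W(y|1)(1+\varepsilon^j\delta_y)$. A comparison for the enlarged channel has value
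$$\ell_0+\sum_j\sum_yk_{j,y}\ln(1+\varepsilon^j\delta_y),\qquad\sum_y|k_{j,y}|\le n,$$
where $\ell_0$ is zero or an old comparison. For small $\varepsilon$, its sign is that of $\ell_0$ if $\ell_0\neq0$. Otherwise it is the sign of $\sum_yk_{j,y}\delta_y$ for the first nonzero vector $(k_{j,y})_y$.

So all the enlarged channels lie in one stable criterion $\mathscr A'$. Deleting the new inputs maps $\mathscr A'$ to $\mathscr A(K)$ and recovers the lift. Composing with a homotopy inverse of the lift proves the claim. ∎

The BACs of [1] are *reasonable*, meaning that $W(y|y)>W(y|x)$ for $x\ne y$. Corollary 2 does not produce reasonable channels, and we do not know whether it holds for them. Connectedness, however, fails on an open set of reasonable channels.

**Example 2.** Define a symmetric function $g$ on $\{1,2,3,4\}^2$ by $g(x,x)=0$, $g(1,2)=3$, $g(3,4)=4$, and $g=1$ on the remaining pairs. The metrics $\theta_q=g\ln q$, for $0<q<1$, form a ray. Such a metric is realizable exactly when the system $\sum_yq^{g(x,y)}c_y=1$ has a positive solution.

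For $q=1/2,\ 3/5,\ 2/3$, this system is nonsingular and has solution
$$c_1=c_2=\frac{1+q^4-2q}{(1+q^3)(1+q^4)-4q^2},\qquad c_3=c_4=\frac{1+q^3-2q}{(1+q^3)(1+q^4)-4q^2}.$$
The two values are positive for $q=1/2$ and $q=2/3$, and they have opposite signs for $q=3/5$. So all metrics near $\theta_{1/2}$ or $\theta_{2/3}$ are realizable, while none near $\theta_{3/5}$ is.

Finitely many integer forms cut out an arbitrarily thin open cone around the ray, and for large $n$ these forms are comparisons. Let $\theta_W$ be close to $\theta_{1/2}$. On the criterion of $W$, the norm of the metric then takes values above and below $\|\theta_{3/5}\|$ but omits that value. Hence every channel in an open set of reasonable quaternary channels has a disconnected criterion for all large $n$.

### B. The areas of the binary criteria

The criteria for BACs are only polynomially small. The argument that shows this also proves the conjecture in [1, Section IV-B], which was checked there for $n\le80$.

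**Proposition 2.** *Let $n\ge2$ and consider the BACs with crossover probabilities $p\le q$ and $p+q<1$. Every stable criterion of order $n$ has area at least $n^{-3}$. For $n\ge4$, the one adjacent to the line $p=q$ has strictly the largest area.*

*Proof.* Put $(1-p)/q=e^{xs}$ and $(1-q)/p=e^{(1-x)s}$, with $s>0$. By [1, Theorem 2], the stable criteria correspond to the intervals of $x$ between consecutive Farey fractions of order $n$ in $[0,1/2]$. Computing the Jacobian shows that the area of a criterion is the integral, over its interval, of
$$\omega(x)=\int_0^\infty\frac{se^s(e^{xs}-1)(e^{(1-x)s}-1)}{(e^s-1)^3}\,ds.$$
The integrand is strictly concave in $x$, symmetric about $1/2$, and zero at $x=0$. So $\omega$ is strictly increasing on $[0,1/2]$, and its tangent at $0$ gives $\omega(x)\le\pi^2x/3$.

The total area is $1/4$, so $\omega(1/2)\ge1/2$, and concavity gives $\omega(x)\ge x$ on $[0,1/2]$. The first interval is $[0,1/n]$, and all others have length at least $n^{-2}$. This proves the first assertion.

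Let $n\ge4$. The last interval has length $1/(2n')$, where $n'$ is the largest odd number at most $n$. It lies in $[1/3,1/2]$, over which the integral of $\omega$ is $\sqrt3\pi/27-1/12>0.118$ by [1, Section IV-B]. By monotonicity, the last criterion has area greater than $0.35/n'$. The first has area at most $\pi^2/(6n^2)$, which is smaller for every $n\ge4$.

The endpoints of any other interval have distinct denominators, each at least 3, whose sum exceeds $n$. Their product is at least $\max\{12,3(n-2)\}\ge2n$. So such an interval is no longer than the last one, and $\omega$ is smaller on it. ∎

### C. Admissible errors for larger input alphabets

In [1], an error $\varepsilon$ is called admissible for a channel if changing its parameters by less than $\varepsilon$ never changes its criterion. With more inputs, every channel in a stable criterion can have an extremely small admissible error.

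**Theorem 3.** *Consider two outputs, $a\ge6$ inputs and $n\ge2$. Some stable criterion contains no ball of radius $(2/3)^{n^{a-6}}$ in the maximum norm, and every rational channel in it has a denominator with $\Omega(n^{a-6})$ bits. Conversely, every stable criterion contains a ball of radius $2^{-n^{O(a)}}$ centred at a rational channel of bit size $n^{O(a)}$.*

*Proof.* Let $k=a-6$, and name the inputs $x_1,x_2,x_3,t,q_0,\dots,q_{k+1}$. Impose the following inequalities, each of which fixes the sign of a comparison of order $n$:
$$\begin{gathered}
x_1<x_2<x_3,\qquad x_i(1-x_i)<x_2(1-x_2)\quad(i=1,3),\\
q_0<x_1,\qquad(1-q_0)q_0<(1-x_1)t,\qquad(1-q_0)t<(1-x_1)x_1,\\
q_{i+1}x_3^{n-1}<q_i^n\quad(0\le i<k),\qquad x_3(1-q_k)<x_1(1-q_{k+1}).
\end{gathered}$$
To satisfy them, take $x_2=1/2$ and $t=1/5$, let the $q_i$ be small and rapidly decreasing, and then take $x_1,x_3$ close enough to $1/2$. The solution set is a nonempty open union of criteria, so it contains a stable one.

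The first line forces $x_1<1/2<x_3$. The second gives $q_0(1-q_0)^2<x_1(1-x_1)^2$. Since $q_0<x_1$ and $x(1-x)^2$ decreases on $[1/3,1]$, this forces $q_0<1/3$. The third line then gives
$$x_3-x_1<q_k<q_k/x_3\le(q_0/x_3)^{n^k}<(2/3)^{n^k}.$$
Moving $x_1$ to $x_3$ leaves the criterion, which proves the bound on balls. The inequality $0<1/2-x_1<(2/3)^{n^k}$ proves the bound on denominators.

For the converse we use [12, Theorem 13.15]. It states that a nonempty set in $\mathbb R^a$, defined by strict integer polynomial inequalities of degree at most $n$ and coefficient bit size $\tau$, contains a rational point of bit size $\tau n^{O(a)}$. A stable criterion is such a set with $\tau=O(n)$. At that point, each defining polynomial is at least $2^{-n^{O(a)}}$. These polynomials are $2n$-Lipschitz on the unit cube, which gives the ball. ∎

## Appendix

*Proof of Lemma 1.* For (i), combine the local sections by a partition of unity. Convexity makes the result a global section, and straight segments in the fibres deform $E$ onto it.

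For (ii), use polar coordinates centred at $x_0$ for $O$, and at the origin for the cone. Both sets are open and project onto the same set of unit directions, with intervals as fibres. Apply (i) to each. ∎

*Proof of Proposition 1.* For $n=1$, a criterion is defined by linear equations and inequalities in $W$, as in [2], so both claims hold.

Let $\mathcal X=\{0,1\}$ and put $t_y=\theta(y|1)-\theta(y|0)$. The sign of each $t_y$ is constant on a cell $K$. The channels with metric $\theta$ correspond to the positive probability vectors $c$ with $\sum_yc_y(e^{t_y}-1)=0$. A solution can exist only if all $t_y$ vanish or both signs occur.

When that condition holds, give each $y$ with $t_y\ne0$ the weight
$$\Big(\sum_{y':\,t_{y'}t_y>0}|e^{t_{y'}}-1|\Big)^{-1},$$
give the other outputs weight 1, and normalize. This is a solution that depends continuously on $\theta\in K$. By Lemma 1(i), $\mathscr A(K)$ is homotopy equivalent to the convex set $K$.

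To test prescribed signs, it therefore suffices to check by linear programming that they define a nonempty cell, and then to inspect the signs of the $t_y$. ∎

## References

[1] C. Qureshi, S. I. R. Costa, C. B. Rodrigues and M. Firer, "On equivalence of binary asymmetric channels regarding the maximum likelihood decoding," arXiv:1611.10268.

[2] R. G. L. D'Oliveira and M. Firer, "A distance between channels: the average error of mismatched channels," arXiv:1802.02049.

[3] S. Elizalde and K. Woods, "Bounds on the number of inference functions of a graphical model," *Statistica Sinica*, vol. 17, pp. 1395–1415, 2007.

[4] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, 1988.

[5] P. W. Shor, "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, AMS, 1991.

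[6] J. Matoušek, "Intersection graphs of segments and $\exists\mathbb R$," arXiv:1406.2636.

[7] M. Abrahamsen, T. Miltzow and N. Seiferth, "Framework for $\exists\mathbb R$-completeness of two-dimensional packing problems," in *Proc. FOCS*, 2020.

[8] J. E. Goodman, R. Pollack and B. Sturmfels, "Coordinate representation of order types requires exponential storage," in *Proc. STOC*, 1989.

[9] Y. Ishai, A. Sahai and D. Wagner, "Private circuits: securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[10] D. Ibeling, T. Icard, K. Mierzewski and M. Mossé, "Probing the quantitative–qualitative divide in probabilistic reasoning," arXiv:2307.05659.

[11] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[12] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
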